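\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\B}{\bar B}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Visit}{\mathrm{Visit}}

\title{A short proof of the time complexity of $k$-nearest neighbor search\\
in a compressed cover tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R$ be a set of $n$ points in a metric space. In 2022, Elkin proved that a compressed cover tree on $R$ finds $k$ nearest neighbors of a query point $q$ in time $O(c^2\log k\,(c_m^{10}\log n+ck))$. Here $c$ is the expansion constant of $R\cup\{q\}$, and $c_m$ is the minimized expansion constant of $R$. That proof follows a changing set of candidates through the levels of the tree, and its hardest step is to count the iterations.

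We give a proof that has no candidate sets and no iterations to count. One depth-first traversal, independent of $k$, splits $R$ into cells that are small compared with their distances to $q$. The search then only has to select among these cells and takes the smaller time $O(c\,(c_m^8\log n+k))$. The same traversal builds the tree. A separate short argument proves Elkin's bound for his own algorithm.
\end{abstract}

\section{The neighbor search problem and overview of results}
\label{sec:intro}

Fix a metric space $(X,d)$, a \emph{reference set} $R\subseteq X$ of $n\geq2$ points, and an integer $1\leq k\leq n$. For $A\subseteq X$, write $\B_A(p,t)=\{x\in A\mid d(p,x)\leq t\}$. Logarithms have base 2, and $\log k$ in a time bound means $\max\{1,\log k\}$. As in \cite{thesis}, we count one step for a distance evaluation, a comparison or an arithmetic operation, including a power of 2 or a rounded logarithm.

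\begin{dfn}[nearest neighbors]
For $q\in X$, let $d_k$ be the $k$th smallest of the $n$ distances from $q$ to the points of $R$, and set $\NN_k=\B_R(q,d_k)$. By \emph{$k$ nearest neighbors} of $q$ we mean $k$ distinct points of $R$ that realize the $k$ smallest distances, with ties broken arbitrarily.
\end{dfn}

\begin{prob}[all $k$-nearest neighbors]
\label{prob:knn}
Given $R$ and a finite \emph{query set} $Q\subseteq X$, find $k$ nearest neighbors of each $q\in Q$. For fixed $k$ and bounded expansion constants, the total time should be near-linear in $|Q|+|R|$.
\end{prob}

\begin{dfn}[expansion constants {\cite[Definition~1.4]{EK23}}]
\label{dfn:expansion}
The \emph{expansion constant} $c(A)$ of a finite set $A\subseteq X$ is the least $c\geq2$ such that $|\B_A(p,2t)|\leq c\,|\B_A(p,t)|$ for all $p\in A$ and $t\geq0$. The \emph{minimized expansion constant} of $R$ is
$$c_m=c_m(R)=\lim_{\xi\to0^+}\ \inf_{R\subseteq A\subseteq X}\ \sup_{p\in A,\ t>\xi}\frac{|\B_A(p,2t)|}{|\B_A(p,t)|},$$
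where $A$ ranges over the sets that have finitely many points in every ball.\footnote{The thesis \cite{thesis} prints $\inf_{\xi>0}$ in place of the limit, which would give $c_m=1$ for every finite $R$. The limit appears in the published version \cite{EK23}, and it is what the packing argument of the thesis uses.} The expression under the limit can only grow as $\xi$ decreases, so it never exceeds $c_m$.
\end{dfn}

\noindent\textbf{Skip lists and navigating nets.}
The expansion constant goes back to Karger and Ruhl \cite{KR02}, who answered neighbor queries by randomized metric skip lists. See \cite{DGGS26} for recent progress on that structure. Krauthgamer and Lee \cite[Theorem~2.7]{KL04} stated the query time $c(R\cup\{q\})^{O(1)}(k+\log n)$ for their navigating nets.

\medskip\noindent\textbf{Cover trees.}
Beygelzimer, Kakade and Langford \cite{BKL06} introduced cover trees, which are deterministic and take $O(n)$ space. Their bound on the number of iterations of a search had a gap, noticed by Curtin \cite[Section~5.3]{Curtin15} and confirmed by counterexamples in \cite{EK22}. Elkin \cite{thesis} closed this gap with a compressed cover tree and a new search algorithm. His main result is the following.

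\begin{thm}[{\cite[Theorem~3.7.14]{thesis}, \cite[Theorem~4.9]{EK23}}]
\label{thm:elkin}
Let $q\in X$ and $c=c(R\cup\{q\})$. From any compressed cover tree on $R$, one can find $k$ nearest neighbors of $q$ in time
$$O\big(c^2\log k\,(c_m^{10}\log n+ck)\big).$$
Elkin's search, restated below as Algorithm~\ref{alg:elkin}, runs within this time.
\end{thm}

The only earlier proof known to us is the one in \cite{thesis}, published in \cite{EK23}. It rests on about twenty auxiliary statements. They track the candidates and their descendants from level to level, extract a sparse subsequence of the iterations, and attach to this subsequence points at geometrically growing distances from $q$.

\medskip\noindent\textbf{The new proof.}
We descend from a node $p$ to a child only if that child's subtree may be large compared with $d(q,p)$. This single test has two consequences.
\begin{itemize}[itemsep=0pt]
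\item Every point is almost as far from $q$ as its last visited ancestor. Hence the visited nodes determine $d_k$ up to a small factor, and only $ck$ points remain to be inspected.
\item The visited nodes at distance about $2^j$ from $q$ are $\Omega(2^j)$ apart, so there are at most $c_m^8$ of them. Only $O(c\log n)$ scales $j$ occur in the whole set $R$.
\end{itemize}
Lemmas~\ref{lem:desc}--\ref{lem:shells} and~\ref{lem:cells} make these statements precise, and Theorem~\ref{thm:main} deduces the time bound. Theorem~\ref{thm:build} builds the tree by the same traversal. Theorem~\ref{thm:original} proves the last sentence of Theorem~\ref{thm:elkin} directly from Section~\ref{sec:tree}. Table~\ref{tab:results} compares the bounds. The only result we use without proof is that the $j$th smallest of $N$ numbers can be found in worst-case time $O(N)$ \cite{BFPRT73}.

\begin{table}[ht]
\centering
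\caption{Time bounds up to absolute constants. Here $c=c(R\cup\{q\})$, and $A$ is any finite set with $R\subseteq A\subseteq X$.}
\label{tab:results}
\smallskip\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
task & bound in \cite{thesis,EK23} & bound here & proof\\ \hline
construction & $c(A)^2c_m^8\,n\log|A|$ & $c(A)\,c_m^8\,n\log|A|$ & Theorem~\ref{thm:build}\\ \hline
one query & $(c^2c_m^{10}\log n+c^3k)\log k$ & $c\,c_m^8\log n+ck$ & Theorem~\ref{thm:main}\\ \hline
Elkin's search & $(c^2c_m^{10}\log n+c^3k)\log k$ & $(c\,c_m^{10}\log n+c^3k)\log k$ & Theorem~\ref{thm:original}\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Borrowed ideas.}
Our test is the opening criterion of Barnes and Hut \cite{BH86}, a one-point form of the well-separated pairs of Callahan and Kosaraju \cite{CK95}. Depth-first search in cover trees, with a different pruning rule, appears in \cite{IS15}. Estimating $d_k$ from subtree sizes is the idea behind Elkin's $\lambda$-point, and Har-Peled and Kumar \cite{HK14} combined it with median selection in quadtrees. The sources of the geometric lemmas are given next to their statements.

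\section{Compressed cover trees and two counting lemmas}
\label{sec:tree}

This section recalls the data structure and then proves Lemmas~\ref{lem:packing} and~\ref{lem:shells}, which concern only the metric.

\begin{dfn}[compressed cover tree {\cite[Definition~2.1]{EK23}}]
\label{dfn:tree}
A \emph{compressed cover tree} $\T(R)$ is a tree on the vertex set $R$, with a root $r$ and integer \emph{levels} $l(p)$, that satisfies two conditions.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Covering}: if $a$ is a child of $p$, then $l(a)<l(p)$ and $d(a,p)\leq2^{l(a)+1}$.
\item \emph{Separation}: any distinct nodes $x,y$ have $d(x,y)>2^{\min\{l(x),l(y)\}}$.
\end{enumerate}
Raising the level of the root affects neither condition, so we put $l(r)=+\infty$. A node counts as its own descendant, but not as its own child.
\end{dfn}

As in \cite{thesis}, the tree is stored with ordered children and descendant counts. The children of each node are listed by non-increasing level. Each node $a\neq r$ stores the total number $\sigma(a)$ of descendants of $a$ and of the siblings listed after $a$. All these numbers are computed once, in time $O(n)$, from $\sigma(a)=1+\sigma(\text{first child})+\sigma(\text{next sibling})$, where missing terms are zero.

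\begin{lem}[distance to descendants {\cite[Section~3.2]{thesis}}]
\label{lem:desc}
If $a$ is a child of $p$ and $x$ is a descendant of $a$, then $d(p,x)<4\cdot2^{l(a)}$.
\end{lem}
\begin{proof}
The edges of the path from $p$ to $x$ have lengths at most $2^{j+1}$ for distinct integers $j\leq l(a)$.
\end{proof}

Lemma~\ref{lem:packing} is the standard volume argument, see \cite[Lemma~4.1]{BKL06} and \cite[Lemma~2.2]{EK23}.

\begin{lem}[packing]
\label{lem:packing}
Let $0<\delta<D$, and let $\mu$ be an integer with $2D/\delta+1\leq2^\mu$. If all distances between distinct points of $P\subseteq R$ lie in $(\delta,D]$, then $|P|\leq c_m^\mu$.
\end{lem}
\begin{proof}
Assume that $P\neq\emptyset$ and fix $\gamma>c_m$. Definition~\ref{dfn:expansion} gives a set $A\supseteq R$ with finite balls such that $|\B_A(p,2t)|\leq\gamma|\B_A(p,t)|$ for all $p\in A$ and $t>\delta/4$. The balls $\B_A(x,\delta/2)$ for $x\in P$ are disjoint. Let $\B_A(p,\delta/2)$ have the fewest points among them. All of them lie in $\B_A(p,D+\delta/2)$, so
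$$|P|\cdot|\B_A(p,\delta/2)|\leq|\B_A(p,2^\mu\delta/2)|\leq\gamma^\mu\,|\B_A(p,\delta/2)|.$$
Now let $\gamma\to c_m$.
\end{proof}

The \emph{shells} around a point $q$ are the sets $H_j=\{x\in X\mid2^j<d(q,x)\leq2^{j+1}\}$ for $j\in\Z$. The proof of Lemma~\ref{lem:shells} adapts the growth bound \cite[Lemma~4.2]{BKL06}, with radii chosen so that one doubling suffices instead of two.

\begin{lem}[few shells]
\label{lem:shells}
A finite set $A\subseteq X$ meets at most $4c(A)\log|A|$ shells around any point $q\in A$.
\end{lem}
\begin{proof}
Set $f(j)=|\B_A(q,2^j)|$. Suppose that $p\in A\cap H_j$, and put $t=d(q,p)$ and $U=\B_A(p,2t/3)$. The distances from $q$ to the points of $U$ lie in $[t/3,5t/3]\subset(2^{j-2},2^{j+2}]$, so $f(j+2)\geq f(j-2)+|U|$. The doubled ball $\B_A(p,4t/3)$ contains $\B_A(q,2^{j-2})$, so $c(A)|U|\geq f(j-2)$. Since $\log(1+s)\geq s$ for $s\in[0,1]$, we get
$$\log f(j+2)-\log f(j-2)\geq\log\Big(1+\frac1{c(A)}\Big)\geq\frac1{c(A)}.$$
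The left-hand side is non-negative for every $j\in\Z$. As $f$ grows from $1$ to $|A|$, its sum over all $j$ telescopes to $4\log|A|$.
\end{proof}

\section{Cells around a query point}
\label{sec:cells}

This section describes the traversal used for both construction and search. To cover partly built trees, we run it on a compressed cover tree $\T(W)$ for any non-empty $W\subseteq R$.

\begin{alg}[cells around $q\in X$]
\label{alg:visit}
Start with $V=\emptyset$ and call $\Visit(r)$. The call $\Visit(p)$ has two steps.
\begin{enumerate}[itemsep=0pt]
\item Add $p$ to $V$ and compute $d(q,p)$.
\item For each child $a$ of $p$ with $d(q,p)\leq24\cdot2^{l(a)}$, call $\Visit(a)$. The other children are \emph{skipped}.
\end{enumerate}
The \emph{cell} $\Sd(p)$ of a visited node $p\in V$ consists of $p$ and all descendants of its skipped children.
\end{alg}

The skipped children of $p$ form a tail of its list, so step~2 stops at the first skipped child $a$. A pointer to $a$ represents the cell, and $|\Sd(p)|=1+\sigma(a)$. If nothing is skipped, then $\Sd(p)=\{p\}$. Thus the traversal, including all cell sizes, takes time $O(|V|)$. Any cell can later be listed in time proportional to its size.

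\begin{lem}[the cells are small and few]
\label{lem:cells}
The cells of Algorithm~\ref{alg:visit} partition $W$, and the following estimates hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $x\in\Sd(p)$, then $\frac56\,d(q,p)\leq d(q,x)\leq\frac76\,d(q,p)$.
\item If a finite set $A\subseteq X$ contains $W\cup\{q\}$, then $|V|\leq1+4c(A)\,c_m^8\log|A|$.
\end{enumerate}
\end{lem}
\begin{proof}
A point $x\in W$ lies in exactly one cell, that of the last visited node on the path from $r$ to $x$.

(a) If $x\neq p$, then $x$ descends from a skipped child $a$ of $p$. By Lemma~\ref{lem:desc}, we have $d(p,x)<4\cdot2^{l(a)}<d(q,p)/6$. Apply the triangle inequality.

(b) A visited node $a$ with parent $p$ satisfies $d(q,a)\leq d(q,p)+2^{l(a)+1}\leq26\cdot2^{l(a)}$. Hence every $a\in V\cap H_j$, whether or not it is the root, has $2^{l(a)}>2^j/26$. By separation, the distances between distinct nodes of $V\cap H_j$ lie in $(2^j/26,\,4\cdot2^j]$. Since $2\cdot104+1\leq2^8$, Lemma~\ref{lem:packing} gives $|V\cap H_j|\leq c_m^8$. The shells cover $X\setminus\{q\}$, so Lemma~\ref{lem:shells} finishes the proof.
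\end{proof}

\section{Building a compressed cover tree}
\label{sec:build}

This section is needed only for Problem~\ref{prob:knn}, in which no tree is given. As in \cite{BKL06,thesis}, the points are inserted one at a time.

\begin{thm}[construction time]
\label{thm:build}
For any finite set $A$ with $R\subseteq A\subseteq X$, a compressed cover tree $\T(R)$ can be built in time $O(c(A)\,c_m^8\,n\log|A|)$.
\end{thm}
\begin{proof}
Take any point of $R$ as the root. To insert $q\in R\setminus W$ into $\T(W)$, run Algorithm~\ref{alg:visit}. Call $x\in W$ \emph{admissible} if $d(q,x)\leq2^{l(x)}$. The root is admissible. Every admissible node is visited: an unvisited node $x$ descends from a skipped child $a$ of some $p\in V$, so Lemma~\ref{lem:cells}(a) gives $d(q,x)\geq\frac56d(q,p)>20\cdot2^{l(a)}>2^{l(x)}$.

Scan $V$ for an admissible node $p$ nearest to $q$. Make $q$ a child of $p$, at the level determined by $2^{l(q)}<d(q,p)\leq2^{l(q)+1}$. Since $p$ is admissible, $l(q)<l(p)$, so covering holds. Separation also holds, because a node $x\in W$ with $d(q,x)\leq2^{\min\{l(x),l(q)\}}$ would be admissible and nearer to $q$ than $p$.

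Each old child $a$ of $p$ with $l(a)\geq l(q)$ has $d(q,p)\leq2\cdot2^{l(a)}$ and was therefore visited. So $q$ is placed in the list of children in time $O(|V|)$. Lemma~\ref{lem:cells}(b) now bounds the cost of each of the $n-1$ insertions. Insertions do not use the counts $\sigma$, which we compute at the end.
\end{proof}

\section{The $k$-nearest neighbor search by cells}
\label{sec:search}

This section proves the main Theorem~\ref{thm:main} and solves Problem~\ref{prob:knn}.

\begin{alg}[search by cells]
\label{alg:search}
The input is $\T(R)$, a point $q\in X$ and the integer $k$.
\begin{enumerate}[itemsep=0pt]
\item Run Algorithm~\ref{alg:visit}.
\item Find the least $\lambda$ such that the cells $\Sd(p)$ with $d(q,p)\leq\lambda$ contain at least $k$ points in total.
\item List the union $S$ of the cells with $d(q,p)\leq\frac75\lambda$, and output $k$ points of $S$ nearest to $q$.
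\end{enumerate}
\end{alg}

\begin{thm}[query time]
\label{thm:main}
Let $q\in X$ and $c=c(R\cup\{q\})$. For any compressed cover tree $\T(R)$, Algorithm~\ref{alg:search} finds $k$ nearest neighbors of $q$ in time $O\big(c\,(c_m^8\log n+k)\big)$.
\end{thm}
\begin{proof}
The cells with $d(q,p)\leq\lambda$ contain at least $k$ points. Those with $d(q,p)<\lambda$ contain fewer than $k$ points, so some point of $\NN_k$ lies in a cell with $d(q,p)\geq\lambda$. By Lemma~\ref{lem:cells}(a), these two facts give
$$\tfrac56\lambda\leq d_k\leq\tfrac76\lambda.$$
Any cell that meets $\NN_k$ has $d(q,p)\leq\frac65d_k\leq\frac75\lambda$. Hence $\NN_k\subseteq S$, and the output is correct.

Every $x\in S$ has $d(q,x)\leq\frac76\cdot\frac75\lambda\leq\frac{49}{25}d_k$. If $d_k=0$, then $S=\{q\}$. Otherwise fewer than $k$ points of $R$ are within distance $\frac{49}{50}d_k$ of $q$. With $A=R\cup\{q\}$, we then get
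$$|S|\leq|\B_A(q,\tfrac{49}{25}d_k)|\leq c\,|\B_A(q,\tfrac{49}{50}d_k)|\leq ck.$$
So step~3 takes time $O(|V|+ck)$ by linear-time selection.

Step~2 is the usual weighted selection. Find the median of the distances $d(q,p)$ and add up the cell sizes below it and at it. Either the median is $\lambda$, or we continue on one side of it, subtracting from $k$ the sizes of any cells discarded below. Each round removes at least half of the remaining cells. So steps~1 and~2 take time $O(|V|)$, which is $O(c\,c_m^8\log n)$ by Lemma~\ref{lem:cells}(b).
\end{proof}

This proves the time bound of Theorem~\ref{thm:elkin}, even if a further $O(k\log k)$ steps are spent on sorting the output.

\begin{cor}[solution to Problem~\ref{prob:knn}]
\label{cor:all}
For $c=\max_{q\in Q}c(R\cup\{q\})$, Problem~\ref{prob:knn} can be solved in time $O\big(c\,c_m^8\,(n+|Q|)\log n+ck|Q|\big)$.
\end{cor}
\begin{proof}
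Apply Theorem~\ref{thm:build} with $A=R\cup\{q\}$ for one $q\in Q$, and then Theorem~\ref{thm:main} to each query point.
\end{proof}

\section{Time complexity of the original search}
\label{sec:original}

This section proves the last sentence of Theorem~\ref{thm:elkin}. Sections~\ref{sec:cells}--\ref{sec:search} do not depend on it. The iterations are counted by Lemma~\ref{lem:shells} and one observation: the search never keeps a single candidate twice in a row.

For $i\leq l(p)$, let $\Sd_i(p)$ consist of $p$ and all descendants of its children of levels below $i$. This is the \emph{distinctive descendant set} of \cite{thesis}. By Lemma~\ref{lem:desc}, it lies within distance $2^{i+1}$ of $p$.

\begin{alg}[{\cite[Algorithm~3.7.2]{thesis}, \cite[Algorithm~4.3]{EK23}}]
\label{alg:elkin}
Set $P=\{r\}$ and $i=+\infty$. While some node of $P$ has a child of level below $i$, repeat these steps.
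\begin{enumerate}[itemsep=0pt]
\item Lower $i$ to the largest such level. Let $C$ consist of the nodes of $P$ and their children of level $i$.
\item Find the least $\lambda$ such that the sets $\Sd_i(p)$ with $p\in C$ and $d(q,p)\leq\lambda$ have total size at least $k$.
\item Set $P=\{p\in C\mid d(q,p)\leq\lambda+2^{i+2}\}$. If $\lambda>2^{i+2}$, \emph{break} out of the loop.
\end{enumerate}
Output $k$ points of $S=\bigcup_{p\in P}\Sd_i(p)$ nearest to $q$.
\end{alg}

Each node of $P$ keeps a pointer to its first child of level below $i$, and selections use a binary heap of at most $k$ elements. So an iteration takes time $O(|C|\log k)$, and the output step takes time $O(|S|\log k)$.

\begin{thm}[time of the original search]
\label{thm:original}
For $c=c(R\cup\{q\})$, Algorithm~\ref{alg:elkin} finds $k$ nearest neighbors of $q$ in time $O\big((c\,c_m^{10}\log n+c^3k)\log k\big)$.
\end{thm}
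\begin{proof}
\emph{Correctness.} We show by induction that the sets $\Sd_i(p)$ for $p\in P$ are disjoint and cover $\NN_k$. Initially the only set is $R$, and step~1 merely subdivides the current sets. The sets with $d(q,p)\leq\lambda$ contain at least $k$ points, and some point of $\NN_k$ lies in a set with $d(q,p)\geq\lambda$. Hence $|d_k-\lambda|\leq2^{i+1}$. A set that meets $\NN_k$ has $d(q,p)\leq d_k+2^{i+1}\leq\lambda+2^{i+2}$, so step~3 keeps it.

\emph{Sizes.} Call an iteration \emph{regular} if it does not break. It then ends with $P\subseteq\B_R(q,2^{i+3})$. The nodes of $C$ are more than $2^i$ apart, so Lemma~\ref{lem:packing} with $D/\delta=16$ gives $|P|\leq c_m^6$. A node together with its children of level $i$ forms a set of diameter at most $2^{i+2}$, which has at most $c_m^4$ points by the same lemma. Thus $|C|\leq c_m^{10}$ in every iteration.

If no break occurs, then $S=P$ and $|S|\leq c_m^6$. After a break, $d_k\geq\lambda-2^{i+1}>2^{i+1}$, so each $x\in S$ has $d(q,x)\leq\lambda+3\cdot2^{i+1}\leq d_k+4\cdot2^{i+1}<5d_k$. Therefore $|S|\leq c^3|\B_{R\cup\{q\}}(q,\frac58d_k)|\leq c^3k$.

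\emph{Number of iterations.} Suppose that a regular iteration ends with $|P|\geq2$. By separation, some $p\in P$ has $2^{i-1}<d(q,p)\leq2^{i+3}$, so $R$ meets one of the shells $H_{i-1},\dots,H_{i+2}$. Each shell serves at most four levels $i$. By Lemma~\ref{lem:shells}, there are at most $16c\log(n+1)$ such iterations.

If an iteration starts with $|P|=1$, then $C$ has at least two nodes and diameter at most $2^{i+2}$. Since $\lambda$ is the distance from $q$ to a node of $C$, step~3 keeps all of $C$. So at least one of any two consecutive iterations ends with $|P|\geq2$. Only the last iteration can break, which leaves at most $32c\log(n+1)+2$ iterations in total.
\end{proof}

\section{Discussion: contributions and a further question}
\label{sec:discussion}

Theorem~\ref{thm:main} shares its two geometric principles, packing and growth of balls, with \cite{BKL06,thesis}. The simplification comes from what is counted. A level-by-level search pays for a candidate in every iteration that it survives, and its pruning threshold depends on the earlier iterations. Algorithm~\ref{alg:visit} pays for a node once, and every visited node satisfies the fixed inequality $d(q,a)\leq26\cdot2^{l(a)}$. The proof therefore needs no bound on the width or depth of the tree, no invariant relating different levels, and no subsequence of iterations. One count also serves both construction and search, which \cite{thesis} analyzes separately.

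The exponent of $c(A)$ in Lemma~\ref{lem:shells} cannot be lowered. Indeed, the set $A=\{0,2,4,8,\dots,2^n\}$ on the real line meets $n$ shells around $0$ and has $c(A)\leq n+1$. We have not optimized the exponent of $c_m$, and we do not know its best value.

\begin{thebibliography}{99}
\small

\bibitem{BH86} J.~Barnes and P.~Hut. A hierarchical $O(N\log N)$ force-calculation algorithm. \emph{Nature} 324:446--449, 1986.

\bibitem{BKL06} A.~Beygelzimer, S.~Kakade and J.~Langford. Cover trees for nearest neighbor. In \emph{Proceedings of ICML}, 2006.

\bibitem{BFPRT73} M.~Blum, R.~Floyd, V.~Pratt, R.~Rivest and R.~Tarjan. Time bounds for selection. \emph{Journal of Computer and System Sciences} 7:448--461, 1973.

\bibitem{CK95} P.~Callahan and S.~R.~Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{Journal of the ACM} 42:67--90, 1995.

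\bibitem{Curtin15} R.~Curtin. \emph{Improving dual-tree algorithms}. PhD thesis, Georgia Institute of Technology, 2015.

\bibitem{DGGS26} X.~Ding, R.~Garg, Y.~Gu and Y.~Sun. Parallel metric skip lists and nearest neighbor search. arXiv:2606.03129, 2026.

\bibitem{thesis} Y.~Elkin. \emph{A new compressed cover tree for $k$-nearest neighbour search and the stable-under-noise mergegram of a point cloud}. PhD thesis, University of Liverpool, 2022. arXiv:2205.10194.

\bibitem{EK22} Y.~Elkin and V.~Kurlin. Counterexamples expose gaps in the proof of time complexity for cover trees introduced in 2006. In \emph{Proceedings of TopoInVis}, 2022. arXiv:2208.09447.

\bibitem{EK23} Y.~Elkin and V.~Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree. In \emph{Proceedings of ICML}, PMLR 202:9267--9311, 2023. arXiv:2111.15478.

\bibitem{HK14} S.~Har-Peled and N.~Kumar. Down the rabbit hole: robust proximity search and density estimation in sublinear space. \emph{SIAM Journal on Computing} 43, 2014. arXiv:1111.2942.

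\bibitem{IS15} M.~Izbicki and C.~Shelton. Faster cover trees. In \emph{Proceedings of ICML}, 2015.

\bibitem{KR02} D.~Karger and M.~Ruhl. Finding nearest neighbors in growth-restricted metrics. In \emph{Proceedings of STOC}, 2002.

\bibitem{KL04} R.~Krauthgamer and J.~Lee. Navigating nets: simple algorithms for proximity search. In \emph{Proceedings of SODA}, 2004.

\end{thebibliography}
\end{document}
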